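\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{An Interpolation Proof of the Linear, Full Support-Rank Capacity of GRS-Coded PIR with Colluding, Robust and Byzantine Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $M$ files are stored on $N$ servers with an $[N,K]$ generalized Reed--Solomon (GRS) code, that any $T$ servers may collude, that $U$ do not respond, and that $B$ are Byzantine. Put $n=N-U-2B$ and $\rho=(K+T-1)/n$. Sun and Zhang proved that for $n\ge KT$ the capacity of zero-error, linear, full support-rank private information retrieval is $\frac{n}{N-U}(1+\rho+\cdots+\rho^{M-1})^{-1}$, and that linearity and full support-rank may be dropped when $K=1$ or $T=1$. We give a short, self-contained proof of this theorem. Each server is assigned the $n$ preimages of its evaluation point under one polynomial of degree $n$. Privacy then follows from Vandermonde independence, and decoding consists of two polynomial interpolations. The scheme is explicit and applies to every GRS code over every finite field. The converse is proved directly from Han's inequality, without using any earlier capacity theorem.
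\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor et al.~\cite{CGKS}, a user reads one file from a group of servers and hides from them which file it is. For long files the download dominates the communication. A scheme is therefore judged by its rate, the number of desired symbols obtained per downloaded symbol, and the best possible rate is called the capacity.

In MDS-TPIR, each of $M$ files is spread over $N$ servers by an $[N,K]$ MDS code, and any $T$ servers may compare their queries. If $K=1$ or $T=1$, the capacity is $(1+\rho+\cdots+\rho^{M-1})^{-1}$ with $\rho=(K+T-1)/N$, by work of Sun and Jafar~\cite{SJ1,SJ2} and of Banawan and Ulukus~\cite{BU1}. Freij-Hollanti et al.~\cite{FGHK} introduced the star product scheme and conjectured the same formula for all $K$ and $T$. D'Oliveira and El Rouayheb~\cite{DE} approached this rate by refining and lifting that scheme. The conjecture is false in general~\cite{SJ3,STXZ}, but Holzbaur et al.~\cite{HFLH} proved the upper bound for linear schemes of full support-rank.

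The U-B-MDS-TPIR problem adds $U$ robust servers, which stay silent, and $B$ Byzantine servers, which may lie. Replicated storage was settled in~\cite{SJ2,BU2}, and schemes for coded storage were given in~\cite{ZG,TGKFH}. Sun and Zhang~\cite{SZ} recently determined the linear, full support-rank capacity for GRS storage when $N-U-2B\ge KT$. Their scheme uses two auxiliary matrices, obtained from the Schwartz--Zippel lemma, whose Schur products with generator matrices have prescribed rank and MDS properties. Their converse reduces the problem to the bounds of~\cite{SJ2,BU1,HFLH}. We know of no other proof.

This paper gives a simpler proof of that result, stated below as Theorem~\ref{thm:main}. With $n=N-U-2B$, the main points are as follows.
\begin{itemize}
\item We view a file as a polynomial $w(z)$ and substitute $z=p(y)$, where $\deg p=n$. A server that stores $w(\alpha_i)$ then holds the value of $w(p(y))$ at all $n$ roots of $p(y)=\alpha_i$. Every query vector is the value of a polynomial at one of these roots. The auxiliary matrices, their existence proofs and the analysis of their Schur products are replaced by a count of degrees.
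\item We index the answers by the grid $[n]^M$, with $K$ answers at each point used. Interference is cancelled along the lines in the direction of the desired file, and the rate is a ratio of two point counts.
\item We prove the converse in full. A single recursion covers linear, full support-rank schemes as well as arbitrary schemes with $K=1$ or $T=1$.
\end{itemize}

The substitution is the new step in this proof, and several other ingredients are borrowed. Polynomials that are constant on groups of evaluation points come from the locally recoverable codes of Tamo and Barg~\cite{TB}. Making partial downloads form an MDS codeword is also the idea behind fractional decoding~\cite{TYB}. The degree count for a query times a file is that of~\cite{FGHK,TGKFH}. Masking by random invertible matrices is from~\cite{SJ2}, and the grid is a way of indexing the pattern of sums used in~\cite{SJ2,DE,SZ}. The converse follows the strategy of~\cite{SJ2,HFLH,SZ}, with a short argument in place of the Khatri--Rao rank lemmas of~\cite{HFLH}. We do not optimize the file size, and we do not treat the multi-file extension in~\cite{SZ}.

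\section{Preliminaries}

We write $[a]=\{1,\dots,a\}$ and $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v$, and we measure entropy in $q$-ary units. Throughout,
\[
n=N-U-2B,\qquad d=K+T-1,\qquad \rho=d/n,
\]
and we assume $n\ge KT$. Since $KT-d=(K-1)(T-1)$, this implies $n\ge d$.

\subsection{Problem setting of U-B-MDS-TPIR}

The model is that of~\cite{SZ}. The files $W^{[1]},\dots,W^{[M]}$ are independent and uniform in $\F_q^{\ell\times K}$, so each has entropy $L=\ell K$. A scheme may choose $\ell$. Server $i\in[N]$ stores $W_i^{[m]}=W^{[m]}\mathbf g_i$ for all $m$, where $\mathbf g_1,\dots,\mathbf g_N\in\F_q^K$ are the columns of a generator matrix of the storage code. The code is MDS, so any $K$ of the $\mathbf g_i$ are linearly independent. For a GRS code, after a change of basis of the messages,
\[
\mathbf g_i=v_i(1,\alpha_i,\dots,\alpha_i^{K-1})^\top
\]
with distinct $\alpha_i\in\F_q$ and nonzero $v_i\in\F_q$.

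To retrieve $W^{[\theta]}$, the user draws queries $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$ independently of the files. The truthful answer $A_i^{[\theta]}$ is a fixed function of $Q_i^{[\theta]}$ and the contents of server $i$, and its length is prescribed by the query. A set $\mathcal U$ of $U$ servers sends nothing. A disjoint set of $B$ servers, unknown to the user, may send arbitrary strings of the prescribed lengths. There are two requirements.
\begin{itemize}
\item \emph{Correctness.} The user recovers $W^{[\theta]}$ with zero error from the queries and the received answers, whichever servers are faulty and whatever the Byzantine ones send.
\item \emph{Privacy.} For every set $\mathcal T$ of $T$ servers, the distribution of $Q_{\mathcal T}^{[\theta]}$ does not depend on $\theta$.
\end{itemize}
The rate is $R=L/D$, where $D=\max_{|\mathcal U|=U}\sum_{i\notin\mathcal U}H(A_i^{[\theta]})$. The capacity of a class of schemes is the supremum of their rates.

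\begin{definition}[\cite{HFLH,SZ}]
A scheme is \emph{linear} if each answer symbol of server $i$ has the form $\sum_m\langle\mathbf q^{[m]},W_i^{[m]}\rangle$, with query vectors $\mathbf q^{[m]}$ specified by the query. It has \emph{full support-rank} if, for every realization of the queries, every file $m$ and every set of at most $T$ servers, the nonzero query vectors for file $m$ sent to those servers form a linearly independent family.
\end{definition}

\subsection{Preparations}

The first lemma is the usual minimum distance argument; compare~\cite{BU2} and \cite[Lemma~1]{HFLH}. It removes the faulty servers from both halves of the proof.

\begin{lemma}\label{lem:distance}
A scheme is correct if and only if, for every $\theta$ and every realization of the queries, the truthful answers of any $n$ servers determine $W^{[\theta]}$.
\end{lemma}
\begin{IEEEproof}
Fix $\theta$, the queries and $\mathcal U$. Each database gives a word of $N-U$ truthful answers, and the user may receive any word within Hamming distance $B$ of it. Decoding is impossible exactly when two databases with different $W^{[\theta]}$ can give the same received word. This means that their truthful words differ in at most $2B$ positions, that is, agree on some $n$ servers outside $\mathcal U$. Finally, every set of $n$ servers avoids some choice of $\mathcal U$.
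\end{IEEEproof}

\begin{lemma}\label{lem:fibres}
There are a finite extension $\F$ of $\F_q$, a polynomial $p\in\F[y]$ of degree $n$, and $nN$ distinct elements $\beta_{i,j}\in\F$ such that $p(\beta_{i,j})=\alpha_i$ for all $i\in[N]$ and $j\in[n]$.
\end{lemma}
\begin{IEEEproof}
If the characteristic divides $n$, take $p=y^n+y$. Otherwise take $p=y^n+c$, with $c\in\F_{q^2}\setminus\F_q$. In both cases $p-\alpha_i$ is coprime to its derivative, so it has $n$ distinct roots. Different $\alpha_i$ give disjoint sets of roots. Let $\F$ contain all the roots.
\end{IEEEproof}

\begin{remark}\label{rem:field}
Passing to $\F$ does not change the storage system or the rate. Let $r=[\F:\F_q]$. A basis identifies $\F^{\ell\times K}$ with $\F_q^{r\ell\times K}$, and this commutes with $W\mapsto W\mathbf g_i$ because $\mathbf g_i\in\F_q^K$. Each $\F$-linear form becomes $r$ forms that are $\F_q$-linear. Zero forms stay zero. Independent forms stay independent, since independence means that their joint map is surjective. So a linear, full support-rank scheme over $\F$ is also one over $\F_q$.
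\end{remark}

The converse uses one standard inequality. Its conditional form follows from the unconditional one by averaging over $Y$.

\begin{lemma}[Han's inequality, {\cite[Theorem~17.6.1]{CT}}]\label{lem:han}
For discrete random variables $X_1,\dots,X_t$ of finite entropy and any $Y$, the average of $H(X_{\mathcal S}\mid Y)/s$ over all $s$-subsets $\mathcal S\subseteq[t]$ is nonincreasing in $s\in[t]$.
\end{lemma}

\section{The MDS-TPIR scheme with robust and Byzantine servers}\label{sec:scheme}

\begin{theorem}[Sun and Zhang {\cite[Theorem~III.1]{SZ}}]\label{thm:main}
Let the storage code be any $[N,K]$ GRS code over a finite field, and let $N-U-2B\ge KT$. The capacity of linear, full support-rank U-B-MDS-TPIR is
\[
C=\frac{N-U-2B}{N-U}\left(1+\frac{K+T-1}{N-U-2B}+\cdots+\left(\frac{K+T-1}{N-U-2B}\right)^{M-1}\right)^{-1}.
\]
If $K=1$ or $T=1$, then $C$ is the capacity among all schemes.
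\end{theorem}

This section constructs a scheme of rate $C$, and Section~\ref{sec:converse} proves the upper bound. We begin with an example, on which the proof does not depend.

\subsection{An illustrative example for $(U,B,M,N,T,K)=(1,1,2,7,2,2)$}

Here $n=4$ and $d=3$. Work in $\F_{29}$, where $2$ is a primitive element, and take $\alpha_i=2^{4i}$, $p(y)=y^4$ and $\beta_{i,j}=2^{i+7j}$. Let $\ell=16$. File $m$ is a polynomial $w^{[m]}(z)$ of degree at most $1$ with coefficients in $\F_{29}^{16}$, and server $i$ stores $w^{[m]}(\alpha_i)$.

To retrieve file $1$, the user picks two independent uniform ordered bases of $\F_{29}^{16}$. The first supplies the coefficients of four polynomials $P_1,\dots,P_4$ of degree less than $4$. The second supplies those of two polynomials $V_1,V_2$ of degree less than $8$. Put
\[
G_j(y)=\langle P_j(y),w^{[1]}(y^4)\rangle,\qquad F_k(y)=\langle V_k(y),w^{[2]}(y^4)\rangle .
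\]
Server $i$ can compute $G_j(\beta_{i,k})$ from the query vector $P_j(\beta_{i,k})$, and $F_k(\beta_{i,j})$ from $V_k(\beta_{i,j})$. For $k=1,2$ it returns the seven symbols in Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Answers of server $i$ for a fixed $k\in\{1,2\}$.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $x_2=1$ & $x_2=2$ & $x_2=3$ & $x_2=4$\\ \hline
$x_1=1$ & & & & $F_k(\beta_{i,1})$\\ \hline
$x_1=2$ & & & & $F_k(\beta_{i,2})$\\ \hline
$x_1=3$ & & & & $F_k(\beta_{i,3})$\\ \hline
$x_1=4$ & $G_1(\beta_{i,k})$ & $G_2(\beta_{i,k})$ & $G_3(\beta_{i,k})$ & $G_4(\beta_{i,k})+F_k(\beta_{i,4})$\\ \hline
\end{tabular}
\end{table}

Any four servers give $12$ values of $F_k$, and $\deg F_k<12$, so $F_k$ can be found and subtracted. They then give $8$ values of each $G_j$, and $\deg G_j<8$. The $32$ coefficients of $G_1,\dots,G_4$ determine file $1$. Two servers see each $P_j$ at four points and each $V_k$ at eight, so for either file they see a uniform basis. The rate is $32/(6\cdot14)=8/21=C$.

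\subsection{General achievable scheme}

We work over the field $\F$ of Lemma~\ref{lem:fibres}, as Remark~\ref{rem:field} allows. The multipliers $v_i$ can be absorbed into the queries, so we take $v_i=1$. Let $w^{[m]}(z)$ be the polynomial of degree less than $K$ whose coefficients are the columns of $W^{[m]}$. Then
\begin{equation}\label{eq:key}
W_i^{[m]}=w^{[m]}(\alpha_i)=w^{[m]}(p(\beta_{i,j}))\quad\text{for all } j\in[n],
\qquad \deg w^{[m]}(p(y))\le n(K-1).
\end{equation}
Assume $n>d$. The case $n=d$ is treated at the end of the proof. Put
\[
\mathcal X_m=\{x\in[n]^M: x_m>d\},\qquad \ell=n|\mathcal X_m|=(n-d)n^M .
\]

\begin{itemize}
\item \emph{Query structure.} Server $i$ receives a vector $\mathbf q_i^{[m]}(x,k)\in\F^\ell$ for each $m\in[M]$, $x\in\mathcal X_m$ and $k\in[K]$. Its answer symbols are
\[
A_i(x,k)=\sum_{m:\,x_m>d}\bigl\langle\mathbf q_i^{[m]}(x,k),W_i^{[m]}\bigr\rangle,\qquad x\in[n]^M,\ k\in[K].
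\]
For $x\in[d]^M$ the sum is empty, and this zero is not transmitted. The structure does not depend on $\theta$.

\item \emph{Randomness.} The user draws independent uniform invertible $\ell\times\ell$ matrices $S^{[1]},\dots,S^{[M]}$. Their columns, taken in a fixed order and each used at most once, are the coefficients of the polynomials below.

\item \emph{Desired file.} For each $x\in\mathcal X_\theta$, use $n$ columns of $S^{[\theta]}$ to form a polynomial $P_x(y)$ of degree less than $n$. This uses all $\ell$ columns. Set
\[
\mathbf q_i^{[\theta]}(x,k)=P_x(\beta_{i,k}).
\]

\item \emph{Undesired files.} Let $\bar x$ denote $x$ with coordinate $\theta$ deleted. For $m\ne\theta$ and each pair $(\bar x,k)$ with $x_m>d$, use $nT$ columns of $S^{[m]}$ to form a polynomial $V^{[m]}_{\bar x,k}(y)$ of degree less than $nT$. There are $K|\mathcal X_m|/n$ such pairs, so this needs $KT|\mathcal X_m|\le n|\mathcal X_m|=\ell$ columns. Set
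\[
\mathbf q_i^{[m]}(x,k)=V^{[m]}_{\bar x,k}(\beta_{i,x_\theta}).
\]
\end{itemize}

\subsection{Correctness, privacy and rate}

\subsubsection{Correctness}
By Lemma~\ref{lem:distance}, it suffices to decode from the truthful answers of a set $\mathcal I$ of $n$ servers. Define
\[
F_{\bar x,k}(y)=\sum_{m\ne\theta:\,x_m>d}\bigl\langle V^{[m]}_{\bar x,k}(y),w^{[m]}(p(y))\bigr\rangle,
\qquad
G_x(y)=\bigl\langle P_x(y),w^{[\theta]}(p(y))\bigr\rangle .
\]
By \eqref{eq:key}, we have $\deg F_{\bar x,k}<nT+n(K-1)=nd$ and $\deg G_x<nK$, and
\[
A_i(x,k)=
\begin{cases}
F_{\bar x,k}(\beta_{i,x_\theta}), & x_\theta\le d,\\
F_{\bar x,k}(\beta_{i,x_\theta})+G_x(\beta_{i,k}), & x_\theta>d.
\end{cases}
\]

\emph{Step 1.} Fix $(\bar x,k)$. As $i$ ranges over $\mathcal I$ and $x_\theta$ over $[d]$, the first case gives $F_{\bar x,k}$ at $nd$ distinct points. Interpolate it, and subtract it from the answers in the second case.

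\emph{Step 2.} Fix $x\in\mathcal X_\theta$. As $i$ ranges over $\mathcal I$ and $k$ over $[K]$, we now have $G_x$ at $nK$ distinct points. Interpolate it. Writing $P_x(y)=\sum_{a<n}\mathbf s_ay^a$ and $w^{[\theta]}(z)=\sum_{b<K}\mathbf w_bz^b$, we have
\[
G_x(y)=\sum_{a<n,\ b<K}\langle\mathbf s_a,\mathbf w_b\rangle\,y^ap(y)^b .
\]
The polynomials $y^ap(y)^b$ have distinct degrees $a+nb$, so $G_x$ determines every $\langle\mathbf s_a,\mathbf w_b\rangle$. Over all $x\in\mathcal X_\theta$ these are the entries of $(S^{[\theta]})^\top W^{[\theta]}$, which determine $W^{[\theta]}$.

\subsubsection{Privacy and full support-rank}
Fix $T$ servers. They see each $P_x$ at $KT\le n$ distinct points and each $V^{[m]}_{\bar x,k}$ at $nT$ distinct points. Thus no polynomial is evaluated at more points than it has coefficients. Different polynomials for file $m$ use disjoint sets of columns of the invertible matrix $S^{[m]}$. Since a Vandermonde matrix on distinct points has full rank, all the query vectors for file $m$ sent to these servers are linearly independent. This is full support-rank.

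These vectors are obtained by applying $S^{[m]}$ to a fixed independent family, namely the one that arises when $S^{[m]}$ is the identity. Invertible matrices act transitively on independent families of a given size. Hence the servers see a uniformly random independent family, with index set $\mathcal T\times\mathcal X_m\times[K]$, where $\mathcal T$ is the set of these servers. The families for different $m$ are stochastically independent. This distribution does not depend on $\theta$.

\subsubsection{Rate}
Each server transmits $K(n^M-d^M)$ symbols, so
\[
R\ge\frac{K(n-d)n^M}{(N-U)K(n^M-d^M)}=\frac{n}{N-U}\cdot\frac{1-\rho}{1-\rho^M}=C .
\]

\subsubsection{The case $n=d$}
Take $\ell=n$ and $P(y)=(1,y,\dots,y^{n-1})^\top$. Server $i$ returns $\langle P(\beta_{i,k}),W_i^{[m]}\rangle$ for all $m\in[M]$ and $k\in[K]$. These queries do not depend on $\theta$, and they have full support-rank because $KT\le n$. Step~2 recovers every file from any $n$ servers. The rate is at least $n/((N-U)M)$, which equals $C$ when $\rho=1$.

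This proves the achievability part of Theorem~\ref{thm:main}.

\begin{remark}
The user need not search for the Byzantine servers. With $N-U$ responses, Step~1 has $d(N-U)=nd+2dB$ values, of which at most $dB$ are wrong. Step~2 has $K(N-U)=nK+2KB$ values, of which at most $KB$ are wrong. Ordinary Reed--Solomon decoding therefore performs both steps.
\end{remark}

\begin{remark}
Sun and Zhang also observe that any linear MDS code may be used when $K=1$ or $T=1$. The scheme above covers this too. For $K=1$, every such code is GRS over an extension field. For $T=1$ we have $d=K$, and all query polynomials have degree less than $n$. Both decoding steps then only require that, for each set $\mathcal I$ of $n$ servers, an $n\times K$ matrix $Z$ is determined by the values
\[
(1,\beta_{i,j},\dots,\beta_{i,j}^{n-1})\,Z\,\mathbf g_i,\qquad i\in\mathcal I,\ j\in[K].
\]
The determinant of this system is a nonzero polynomial in the $\beta_{i,j}$, by a cyclic assignment as in \cite[Lemma~III.2]{SZ}. Indeed, number $\mathcal I$ modulo $n$ and put $\beta_{i,j}=\gamma_{i+j}$ for $n$ distinct elements $\gamma_s$. Each $\gamma_s$ occurs with $K$ different servers, which determines the row $(1,\gamma_s,\dots,\gamma_s^{n-1})Z$, and these $n$ rows determine $Z$. A large enough extension thus contains distinct $\beta_{i,j}$ that work for every $\mathcal I$. The privacy proof uses only their distinctness, and the converse below uses only the MDS property.
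\end{remark}

\section{Converse bound}\label{sec:converse}

Consider a correct and private scheme. Assume that $K=1$, or that $T=1$, or that the scheme is linear and of full support-rank. For $\mathcal S\subseteq[N]$ and $0\le m\le M$, put
\[
h_m^\theta(\mathcal S)=H\bigl(A^{[\theta]}_{\mathcal S}\bigm| W^{[1]},\dots,W^{[m]},Q^{[\theta]}\bigr).
\]
The queries are independent of the files, and the answers of $\mathcal S$ involve only the queries of $\mathcal S$. So $h_m^\theta(\mathcal S)$ is determined by the distribution of $Q^{[\theta]}_{\mathcal S}$. By privacy, it does not depend on $\theta$ when $|\mathcal S|\le T$.

The next lemma extends this to $d$ servers. Its linear case corresponds to \cite[Lemma~3]{HFLH}. We prove it by the elimination argument familiar from Kruskal-rank bounds for Khatri--Rao products (see~\cite{SB}).

\begin{lemma}\label{lem:d}
If $|\mathcal S|=d$, then $h_m^\theta(\mathcal S)$ does not depend on $\theta$.
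\end{lemma}
\begin{IEEEproof}
If $K=1$, then $d=T$ and we are done. In the other cases, fix the queries and the first $m$ files. We show that the answers of the servers in $\mathcal S$ are then independent. This gives $h_m^\theta(\mathcal S)=\sum_{i\in\mathcal S}h_m^\theta(\{i\})$, and no term on the right depends on $\theta$.

If $T=1$, then $d=K$. By the MDS property, the shares of the remaining files held by $K$ servers are independent, and hence so are their answers.

Now let the scheme be linear and of full support-rank. Each answer symbol is a constant plus a linear form in the files $m+1,\dots,M$. Discard the symbols whose query vectors for these files are all zero, since they are constants. It suffices to show that the remaining forms are linearly independent, for then their values are independent and uniform.

Suppose that they satisfy a linear relation in which some symbol of server $i$ has a nonzero coefficient. Choose a file $m'>m$ for which this symbol has a nonzero query vector. Restricted to file $m'$, the relation reads
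\[
\sum_{j\in\mathcal S}\langle\mathbf u_j,W\mathbf g_j\rangle=0\quad\text{for all }W,
\qquad\text{that is,}\qquad \sum_{j\in\mathcal S}\mathbf u_j\mathbf g_j^\top=0,
\]
where $\mathbf u_j$ is the corresponding combination of the query vectors of server $j$ for file $m'$. Choose $\mathcal T\subseteq\mathcal S$ of size $T$ containing $i$. As $|\mathcal S\setminus\mathcal T|=K-1$, the MDS property gives a vector $\mathbf c$ with $\mathbf g_i^\top\mathbf c=1$ and $\mathbf g_j^\top\mathbf c=0$ for all $j\in\mathcal S\setminus\mathcal T$. Multiplying by $\mathbf c$ yields
\[
\sum_{j\in\mathcal T}(\mathbf g_j^\top\mathbf c)\,\mathbf u_j=0 .
\]
This is a relation among the query vectors of $T$ servers for one file, and the chosen nonzero vector has a nonzero coefficient in it. That contradicts full support-rank.
\end{IEEEproof}

Fix a set $\mathcal U$ of $U$ servers. Let $a_m^\theta(s)$ be the average of $h_m^\theta(\mathcal S)$ over the $s$-subsets $\mathcal S$ of $[N]\setminus\mathcal U$. By Lemma~\ref{lem:d}, the number $e_m=a_m^\theta(d)$ does not depend on $\theta$.

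Let $m\in[M]$ and take $\theta=m$. By Lemma~\ref{lem:distance}, the answers of any set $\mathcal I$ of $n$ servers determine $W^{[m]}$. The chain rule therefore gives $h^m_{m-1}(\mathcal I)=L+h^m_m(\mathcal I)$, and so
\[
\frac nd\,e_{m-1}\ \ge\ a^m_{m-1}(n)\ =\ L+a^m_m(n)\ \ge\ L+e_m .
\]
The first inequality is Lemma~\ref{lem:han}, and the last holds because omitting answers cannot increase entropy. Thus $e_{m-1}\ge\rho(L+e_m)$. Since $e_M=0$, we obtain $e_0\ge\rho L(1+\rho+\cdots+\rho^{M-1})$. Using Lemma~\ref{lem:han} once more, for every $\theta$,
\[
D\ \ge\ (N-U)\,a_0^\theta(1)\ \ge\ \frac{N-U}{d}\,e_0\ \ge\ \frac{N-U}{n}\,L\,(1+\rho+\cdots+\rho^{M-1})\ =\ \frac LC .
\]
Hence $R\le C$. Together with Section~\ref{sec:scheme}, this proves Theorem~\ref{thm:main}.

\section{Conclusion}

We reproved the theorem of Sun and Zhang on the linear, full support-rank capacity of GRS-coded PIR with colluding, robust and Byzantine servers for $N-U-2B\ge KT$, including its unrestricted form for $K=1$ or $T=1$. After the substitution $z=p(y)$, both the interference and the desired symbols are Reed--Solomon codewords, and the scheme can be verified by counting points and degrees. The argument does not determine the capacity of unrestricted schemes when $K,T\ge2$.

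\end{document}
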